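# Optimal rates for pre-asymptotic bandwidth selection under rough and vanishing design densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Huang [1999, Statist. Probab. Lett. 43, 309–316] showed that pre-asymptotic substitution estimates the optimal bandwidth of local linear regression with relative error $O_P(n^{-2/5})$ when the design density is smooth and positive. We construct a pre-asymptotic selector that attains the minimax rate separately for each design and weight function in a much larger class. The design density need not be known, continuous or bounded away from zero. It must be doubling, its reciprocal must be integrable away from finitely many points at which it and the weight behave like powers, and the candidate windows must contain polynomially many observations. The regression function has known Sobolev smoothness $s>2$, the errors are homoscedastic with four moments, and the lower bound is for normal errors.

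For $s\ge4$ we evaluate the rate in three cases. With a smooth positive density and a smooth interior weight it is $n^{-8/17}$ at $s=4$ and $n^{-1/2}$ for $s\ge17/4$. Zeros of the density at the boundary or in the interior give new exponents. In particular, for an interior zero of order $\alpha$ where the weight is positive, the biweight or triweight kernel, and all $\alpha$ outside a discrete set, root-$n$ selection is possible if and only if $\alpha<1$ and $s\ge(25+3\alpha)/4$.

*Keywords:* Bandwidth selection; Convergence rate; Degenerate design; Local linear regression; Minimax lower bound

## 1. Introduction

The local linear smoother adjusts itself to the positions of the design points (Fan, 1992), which makes it attractive when the data are unevenly spread. The usual formula for its optimal bandwidth does not share this property. It contains the integral of the reciprocal of the design density, which is infinite if the density has a simple zero where the weight is positive. The bandwidth minimizing the exact conditional mean integrated squared error (MISE) remains meaningful in such cases. It is natural to ask how accurately this bandwidth can be estimated from the design that was actually observed.

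Much is known in regular models. For density estimation, Hall et al. (1991) give a root-$n$ selector, and Hall and Marron (1991) and Fan and Marron (1992) give lower bounds. The threshold of $17/4$ derivatives comes from the theory of quadratic functionals; see Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). For regression on regularly spaced points, root-$n$ selectors are given by Chiu (1991), Härdle et al. (1992) and Heiler and Feng (1998). For random designs, Ruppert et al. (1995) develop plug-in rules, and Huang and Fan (1999) estimate the integrated squared derivatives that these rules need. Fan and Gijbels (1995) substitute pilot estimates into finite-sample expressions for the bias and variance. Fan and Huang (1999) prove that this pre-asymptotic method has relative rate $n^{-2/7}$ with a cubic pilot and $n^{-2/5}$ with a quintic pilot, for a positive and twice continuously differentiable design density. Vanishing and doubling designs have been studied for estimation of the curve itself, by Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2022) among others. We know of no published minimax rates for bandwidth selection under such designs.

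This paper determines those rates. Under Conditions (A1)–(A5) below, Theorem 2 gives a selector and a quantity $\rho_n$, computed from the design points, such that the selector has relative error of order $\rho_n$ and, for normal errors, no selector does better. The lower bound holds for each individual design and weight, and on every open set of parameters. Theorem 3 evaluates $\rho_n$ for $s\ge4$. In the regular case it replaces $n^{-2/5}$ by $n^{-8/17}$ with four derivatives and by $n^{-1/2}$ with $17/4$ derivatives. It also shows that, for standard kernels, an interior zero of arbitrarily small order raises the root-$n$ threshold above $25/4$.

Section 2 gives the notation. Section 3 describes the shape of the MISE curve. The selector and its rates are presented in Section 4, and all proofs are in Section 5.

## 2. Local linear fitting

Suppose that
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
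The $X_i$ are independent with distribution $F$ and density $f$ on $[0,1]$. The $\varepsilon_i$ are independent and identically distributed, independent of the design, with mean 0, variance 1 and finite fourth moment. *All probabilities below are conditional on the design, and all asymptotic statements hold for almost every design sequence.*

The local linear estimator with kernel $K$ and bandwidth $h$ is $\sum_i\ell_i(x)Y_i$, where
$$\ell_i(x)=K\Big(\frac{X_i-x}{h}\Big)\frac{S_{n,2}-(X_i-x)S_{n,1}}{S_{n,0}S_{n,2}-S_{n,1}^2},\qquad S_{n,j}=\sum_i(X_i-x)^jK\Big(\frac{X_i-x}{h}\Big).$$
Its conditional MISE with weight $w$ is $M(h)=B(h)+\sigma^2V(h)$, with
$$B(h)=\int\Big\{\sum_i\ell_i(x)m(X_i)-m(x)\Big\}^2w(x)\,dx,\qquad V(h)=\int\sum_i\ell_i^2(x)w(x)\,dx .$$
Let $\partial=h\,d/dh$ denote differentiation with respect to $\log h$. Put
$$b_km(x)=h^{-2}\partial^k\Big\{\sum_i\ell_i(x)m(X_i)-m(x)\Big\},\qquad D_h(g,v)=\int(b_0g\,b_1v+b_1g\,b_0v)\,w .$$
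Then
$$\partial M(h)=h^4D_h(m,m)+\sigma^2\,\partial V(h). \tag{2.2}$$
The function $V$ and the bilinear form $D_h$ are known exactly.

We write $H^s$ for the Sobolev space of real order $s$ on $[0,1]$ and $\|\cdot\|_s$ for its Hilbert norm. Also $\theta(m)=\int(m'')^2w$ and $\mu_2=\int t^2K(t)\,dt$.

## 3. Asymptotic expansion

The following conditions are used.

(A1) For a known $s>2$ and some $L>1$, the pair $(m,\sigma)$ belongs to
$$\Theta=\{(m,\sigma):\|m\|_s<L,\ \theta(m)>1/L,\ 1/L<\sigma<L\}.$$

(A2) The kernel is a symmetric probability density supported on $[-1,1]$ and twice continuously differentiable there, with $K(\pm1)=K'(\pm1)=0$. The weight $w$ is nonnegative, bounded and measurable.

(A3) The design is doubling: for some $c,p>0$, we have $F(I')\ge c(|I'|/|I|)^pF(I)$ for all intervals $I'\subset I\subset[0,1]$.

(A4) There is a finite set $\mathcal Z$, possibly empty, such that $1/f$ is integrable outside every neighbourhood of $\mathcal Z$. For each $z\in\mathcal Z$ there are $\alpha_z,\beta_z\ge0$ such that $f(x)/|x-z|^{\alpha_z}$ and $w(x)/|x-z|^{\beta_z}$ have finite positive limits as $x\to z$. Put $a=\max\{1,\max_z(\alpha_z-\beta_z)\}$.

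(A5) Bandwidths are restricted to $[n^{-t_1},n^{-t_2}]$, where $0<t_2<1/(4+a)<t_1$. For some $t_3>0$ and all large $n$, every interval $I\subset[0,1]$ of length $n^{-t_1}$ satisfies $nF(I)\ge n^{t_3}$.

Conditions (A3) and (A4) hold, for example, for every measurable density bounded away from 0 and infinity, together with every bounded weight. Condition (A2) admits the biweight and triweight kernels but not the Epanechnikov kernel.

Let $h_{\rm OPT}$ minimize $M$ over the range in (A5). Set $V_0(h)=h^{-a}$, except that $V_0(h)=h^{-1}\log(1/h)$ when $\max_z(\alpha_z-\beta_z)=1$. Let $h_n$ solve $nh^4=V_0(h)$. Thus $h_n=n^{-1/(4+a)}$, or $h_n\asymp(\log n/n)^{1/5}$ in the exceptional case.

**Theorem 1.** *Under Conditions* (A1)–(A5) *there is a constant $c_V>0$ such that, for $k=0,1,2$,*
$$\partial^kB(h)=4^{k-1}\mu_2^2\theta(m)h^4\{1+o(1)\},\qquad \partial^kV(h)=(-a)^kc_Vn^{-1}V_0(h)\{1+o(1)\}, \tag{3.1}$$
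*uniformly over $\Theta$ and over the range in* (A5). *Hence, for large $n$, $M$ is strictly convex in $\log h$, and $h_{\rm OPT}\asymp h_n$ uniformly over $\Theta$.*

No rate is claimed for the remainders, and none is needed. Fan and Huang (1999) compare both the selected and the optimal bandwidth with an asymptotic formula, and the error of that comparison limits their bound to $n^{-2/5}$. We use (3.1) only to establish the order and curvature of $M$.

## 4. A pre-asymptotic bandwidth selector

The only unknown quantities in (2.2) are $\sigma^2$ and $D_h(m,m)$. For the first we use the estimator of Rice (1984),
$$\hat\sigma^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}(Y_{[i+1]}-Y_{[i]})^2,$$
where the responses are ordered by their design points.

For the second, let $\mathcal Xm=(m(X_1),\dots,m(X_n))^{\rm T}$ and $\boldsymbol Y=(Y_1,\dots,Y_n)^{\rm T}$. Substituting a linear pilot fit into $D_h$ and removing the contribution of the noise gives a statistic of the form $\boldsymbol Y^{\rm T}Q\boldsymbol Y-\hat\sigma^2\operatorname{tr}Q$. We let the design determine $Q$. Identify a bounded symmetric form $A$ on $H^s$ with its operator, and define
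$$R(A)=\min_Q\big(\|A-\mathcal X^*Q\mathcal X\|^2+\|Q\mathcal X\|^2+\|Q\|_F^2\big)^{1/2}. \tag{4.1}$$
Here $Q$ ranges over symmetric $n\times n$ matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The idea of choosing a quadratic estimator by minimizing a risk bound is taken from Donoho and Nussbaum (1990) and, for general observation operators, Juditsky and Nemirovski (2016).

The squared objective is strictly convex and coercive. Its minimizer $Q_h$ for $A=D_h$ is therefore unique and continuous in $h$. Put
$$\hat M(h)=\int_{n^{-t_1}}^h r^3\big(\boldsymbol Y^{\rm T}Q_r\boldsymbol Y-\hat\sigma^2\operatorname{tr}Q_r\big)\,dr+\hat\sigma^2V(h). \tag{4.2}$$
This estimates $M$ up to an additive constant. The selector $\hat h$ is its smallest minimizer over the range in (A5). Given that range, it uses neither $f$ nor $L$. Finally, let
$$\rho_n(h)=n^{-1/2}+R(D_h).$$

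**Theorem 2.** *Under Conditions* (A1)–(A5), *$\sup_h\rho_n(h)\to0$ and the following statements hold.*

1. *There is a constant $C$ such that, for every $\lambda\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{\Theta}P\big\{|\log(\hat h/h_{\rm OPT})|>\lambda\rho_n(h_{\rm OPT})\big\}\le C\lambda^{-2}. \tag{4.3}$$
*In particular, $(\hat h-h_{\rm OPT})/h_{\rm OPT}=O_P\{\rho_n(h_{\rm OPT})\}$.*

2. *If the errors are normal, then for every nonempty open $\Theta_0\subset\Theta$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{\Theta_0}P\big\{|\log(\tilde h/h_{\rm OPT})|\ge c\rho_n(h_{\rm OPT})\big\}\ge1/3. \tag{4.4}$$
*The infimum is over all selectors, including those that use $f$.*

We next evaluate the rate. Write
$$r_n=n^{-1/2}+n^{-4(s-2)/(4s+1)}.$$
An interior zero brings in one constant depending on the kernel. With $S_j=\int t^jK(t)|r+t|^\alpha dt$, define
$$\psi(r)=\frac{S_2^2-S_1S_3}{S_0S_2-S_1^2},\qquad\gamma(\alpha)=\int_{-\infty}^\infty\{\psi^2(r)-\mu_2^2\}\,dr .$$

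**Theorem 3.** *Assume* (A1) *with $s\ge4$,* (A2) *and* (A5). *Let $f(x)=|x-z|^\alpha f_1(x)$, where $f_1\in C^2[0,1]$ is positive. The following relations hold uniformly over $\Theta$.*

1. *If $\alpha=0$ and $w\in C^2[0,1]$ vanishes near both endpoints, then $\rho_n(h_{\rm OPT})\asymp r_n$.*

2. *Let $z=0$, $0\le\alpha<4$ and $w(x)=x^\beta w_1(x)$, where $\beta\ge0$, $w_1\in C^2[0,1]$, $w_1(0)>0$ and $w_1$ vanishes near 1. Then*
$$\rho_n(h_{\rm OPT})\asymp r_n+n^{-(s+\beta-3/2)/(2s+\alpha)}, \tag{4.5}$$
*with the last term multiplied by $(\log n)^{1/2}$ when $\alpha=2\beta-3$.*

3. *Let $0<z<1$ and $\alpha>0$, and let $w$ be as in part 1 with $w(z)>0$. If $\gamma(\alpha)\ne0$, then*
$$\rho_n(h_{\rm OPT})\asymp n^{-1/2}+n^{-(s+1/2)/(2s+\alpha)}+h_n\,n^{-(s-5/2)/(2s+\alpha)}, \tag{4.6}$$
*with the middle term multiplied by $(\log n)^{1/2}$ when $\alpha=1$. The upper bound also holds when $\gamma(\alpha)=0$.*

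In all three cases (A3) and (A4) hold, and (A5) holds for any $t_1$ in the nonempty interval $(1/(4+a),1/(1+\alpha))$. By Theorem 2, these are the minimax rates for normal errors, and $\hat h$ attains them.

**Proposition 1.** *If $K(t)\propto(1-t^2)_+^\kappa$ with $\kappa\ge2$, then $\gamma(\alpha)<0$ for all small $\alpha>0$, and $\gamma$ has finitely many zeros in each bounded subset of $[0,\infty)$.*

Part 1 corresponds to the setting of Fan and Huang (1999), with our kernel and moment conditions and with smoothness assumed on the whole design interval. In part 2, the rate is root-$n$ exactly when $s\ge17/4$ and $\alpha<2\beta-3$.

In part 3, with $\gamma(\alpha)\ne0$, the rate is root-$n$ exactly when $\alpha<1$ and $s\ge(25+3\alpha)/4$. The last term of (4.6) has no counterpart in the first-order bandwidth formula. Within a distance of order $h$ from the zero, the bias constant differs from its usual value. The exact optimal bandwidth therefore depends, at relative order $h$, on the point value $m''(z)$, which is hard to estimate. We have not determined whether $\gamma$ has any positive zeros.

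## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $h$ or $(m,\sigma)\in\Theta$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_I$ for the norm of $L^2(I)$, and $|\cdot|_{s,I}$ for the Sobolev–Slobodeckij seminorm of order $s$ on $I$.

Let $F_n$ be the empirical distribution of the design. Apply Bernstein's inequality to the intervals between the $j/n$-quantiles of $F$, and then the Borel–Cantelli lemma. Almost surely, for large $n$ and all intervals $I$,
$$|F_n(I)-F(I)|\le C\big[\{F(I)\log n/n\}^{1/2}+\log n/n\big]. \tag{5.1}$$
We fix a design sequence with this property.

**Proof of Theorem 1.** Let $I_x=[x-h,x+h]\cap[0,1]$ and $N=nF_n(I_x)$. Let $\nu_x$ be the empirical distribution of $(X_i-x)/h$ over $X_i\in I_x$, and let $\bar\nu_x$ be its population version. By (5.1) and (A5), their Kolmogorov distance and $|N/\{nF(I_x)\}-1|$ are at most $C\epsilon(x)$, where
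$$\epsilon(x)=[\log n/\{nF(I_x)\}]^{1/2}\le n^{-c}.$$

For a distribution $\nu$ on $(-1,1)$, put $K_\tau(t)=e^{-\tau}K(e^{-\tau}t)$, $S_j=\int t^jK_\tau\,d\nu$ and
$$W(t;\nu,\tau)=K_\tau(t)\frac{S_2-S_1t}{S_0S_2-S_1^2}.$$
Let $W_k(t;\nu)$ be the $k$th derivative in $\tau$ at 0. Except at the finitely many points $x=X_i\pm h$,
$$\partial^k\ell_i(x)=N^{-1}W_k\{(X_i-x)/h;\nu_x\},\qquad X_i\in I_x,\quad k\le2 .$$

At $\tau=0$ the denominator of $W$ is $\frac12\iint K(t)K(t')(t-t')^2d\nu\,d\nu$. The kernel is bounded below on two separated intervals on each side of the origin, and at least one half of the window lies in $[0,1]$. By (A3), the denominator is therefore at least $c$ for $\bar\nu_x$, and so also for $\nu_x$.

Each $W_k$ is a polynomial in the functions $t^jK^{(l)}(t)$, $l\le k$, their $\nu$-integrals, and the reciprocal of the denominator. Thus $W_k$ is bounded, and the integrals of $W_k$ used below are uniformly continuous in $\nu$ for the Kolmogorov distance. For $k\le1$ they are Lipschitz in $\nu$, since their integrands have bounded variation. Dominated convergence shows that $B$ and $V$ are twice continuously differentiable. For the uniform distribution $\nu^\circ$ and $\tau\le0$, we have $W\,d\nu^\circ=K_\tau\,dt$.

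We first treat the bias. The weights reproduce linear functions, so Taylor's formula gives
$$b_km(x)=\int_{-1}^1G_k(t;\nu_x)m''(x+ht)\,dt,\qquad G_k(t;\nu)=\int_{t'/t>1}|t'-t|\,W_k(t';\nu)\,d\nu(t'). \tag{5.2}$$
Here $G_k$ is bounded and $\int G_k(t;\nu^\circ)dt=2^{k-1}\mu_2$. In particular,
$$|b_km(x)|\le Ch^{-1}\int_{I_x}|m''|,\qquad \|b_km\|_0\le C\|m''\|_0 . \tag{5.3}$$

By (A4), almost every $x$ is a Lebesgue point of $f$ with $f(x)>0$. At such a point $\nu_x\to\nu^\circ$ along any admissible sequence of bandwidths. Hence $b_km\to2^{k-1}\mu_2m''$ in $L^2$ when $m''$ is continuous. By (5.3), this extends to every $m''\in L^2$, uniformly on relatively compact sets such as $\{m'':\|m\|_s<L\}$. The first half of (3.1) now follows from
$$B=h^4\!\int(b_0m)^2w,\qquad \partial B=2h^4\!\int b_0m\,b_1m\,w,\qquad\partial^2B=2h^4\!\int\{(b_1m)^2+b_0m\,b_2m\}w .$$

For the variance, let $\Lambda_k(\nu)$ be the $k$th derivative of $\int W^2d\nu$ at $\tau=0$. Then
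$$n\,\partial^kV(h)=\int\frac{\Lambda_k(\bar\nu_x)+o(1)}{F(I_x)}\,w(x)\,dx, \tag{5.4}$$
where the $o(1)$ is uniform, $\Lambda_0\ge1$ and $\Lambda_k(\nu^\circ)=2(-1)^k\int K^2$.

Remove small fixed neighbourhoods of the points of $\mathcal Z$. On the remaining set, the Cauchy–Schwarz inequality gives $h/F(I_x)\le h^{-1}\int_{I_x}1/f$, and these local averages are uniformly integrable. This set therefore contributes $h^{-1}\{(-1)^k\int K^2\int w/f+o(1)\}$ to (5.4), with the last integral taken over the set.

Near $z\in\mathcal Z$ we have $F(I_x)\asymp h(|x-z|+h)^{\alpha_z}$. Put $a_z=\alpha_z-\beta_z$.

- If $a_z<1$, then $hw(x)/F(I_x)\le C|x-z|^{-a_z}$ is dominated, and the preceding formula applies.
- If $a_z=1$, fix a large $T$. The regions $|x-z|<Th$ and $|x-z|>1/T$ contribute $O(1/h)$. Between them, $f$ is constant on each window, and $|x-z|w/f$ is constant, up to factors tending to 1 as $T\to\infty$. The contribution is thus $(-1)^k\{c+o(1)\}h^{-1}\log(1/h)$.
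- If $a_z>1$, substitute $x=z+hr$. Dominated convergence, with bound $C(1+|r|)^{-a_z}$, gives a contribution $\{c_k+o(1)\}h^{-a_z}$ with $c_0>0$. These contributions are successive derivatives of one function of $\log h$. Integration over a unit interval shows that $c_{k+1}=-a_zc_k$.

Adding the contributions proves (3.1). It follows that
$$\partial^2M\asymp M,\qquad|\partial M|+h^4+|\partial V|\le CM. \tag{5.5}$$
Moreover, $\partial M$ is negative at $n^{-t_1}$, positive at $n^{-t_2}$, and vanishes only where $nh^4\asymp V_0(h)$. □

The next lemma collects standard facts on piecewise polynomial fitting. Call an interval $I$ *full* if $nF(I)\ge n^{c_0}$, for a fixed $c_0>0$. Let $\boldsymbol e_i$ be the coordinate vectors of $\mathbb R^n$.

**Lemma 1.** *Let $0\le k\le s$ be an integer. For a full interval $I$ of length $d$,*
$$d^{2k}\|v^{(k)}\|_I^2\le C\Big\{d^{2s}|v|_{s,I}^2+\frac d{nF(I)}\sum_{X_i\in I}v(X_i)^2\Big\}. \tag{5.6}$$
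*Suppose $[0,1]$ is partitioned into full cells, neighbours having comparable lengths, and let $I^*$ be the union of a cell $I$ and its neighbours. There is a linear map $J:\mathbb R^n\to H^s$ whose values on $I$ use only the coordinates with $X_i\in I^*$, such that*
$$\|(v-J\mathcal Xv)^{(k)}\|_I\le Cd^{s-k}|v|_{s,I^*},\qquad\sum_i\|(J\boldsymbol e_i)^{(k)}\|_I^2\le\frac{Cd^{1-2k}}{nF(I)}. \tag{5.7}$$

**Proof.** By the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding, there is a polynomial $P$ of degree less than $s$ with
$$d^k\|(v-P)^{(k)}\|_I+d^{1/2}\sup_I|v-P|\le Cd^s|v|_{s,I}.$$
Any polynomial of this degree has absolute value at least half its maximum on a subinterval of length $cd$. Hence (A3) and (5.1) give $\sum_{X_i\in I}P(X_i)^2\ge cnF(I)\sup_IP^2$. Together with $d^k\|P^{(k)}\|_I\le Cd^{1/2}\sup_I|P|$, this proves (5.6).

To define $J$, fit a polynomial of degree less than $s$ by least squares on each cell. Join the fits by a smooth partition of unity subordinate to the sets $I^*$, with $k$th derivatives $O(d^{-k})$. The map $\boldsymbol y\mapsto(J\boldsymbol y)^{(k)}$ into $L^2(I)$ has bounded rank and norm at most $Cd^{1/2-k}\{nF(I)\}^{-1/2}$. This gives the second bound in (5.7). Since $J\mathcal X$ reproduces polynomials, the first follows by subtracting the approximating polynomial on $I^*$. □

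As a first use, suppose $|A(g,v)|\le\|g''\|_0\|v''\|_0$. Take equal cells of length $d\asymp n^{-1/(2p+8)}$, so that $\sum_i\|(J\boldsymbol e_i)''\|_0^2\le Cn^{-1/2}$. With $Q=J^*AJ$, the three norms in (4.1) are $O(d^{s-2})$, $O(n^{-1/4})$ and $O(n^{-1/2})$. By (5.3), this applies to constant multiples of $D_h$ and of $(D_h-D_{h'})/\log(h/h')$. Since $R$ is a seminorm,
$$\rho_n(h)\le n^{-c},\qquad|\rho_n(h)-\rho_n(h')|\le n^{-c}|\log(h/h')|. \tag{5.8}$$

For the lower bound we need two priors that place $A(m,m)$ on opposite sides of a random threshold. The threshold will later be turned into the noise variance. Put
$$\|v\|_*^2=\|v\|_s^2+|\mathcal Xv|^2,\qquad\omega(g)=\sup_{\|v\|_*\le1}|A(g,v)|,\qquad\omega=\sup_{\|g\|_s\le1}\omega(g).$$
The quantity $\omega(g)$ is a modulus of continuity of a linear functional, as in Donoho (1994). Let $\mathcal H$ be the span of the eigenvectors of $\mathcal X^*\mathcal X$ with eigenvalue at least 1. In singular bases, $\mathcal X$ acts on $\mathcal H$ as a diagonal matrix $\Sigma\ge I$. Let $A_0$ be the restriction of the form $A$ to $\mathcal H$, and set
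$$q=\min_Q\big(\|A_0-\Sigma Q\Sigma\|+\|Q\|_F\big).$$

**Lemma 2.** *The following statements hold for any bounded operator $\mathcal X:H^s\to\mathbb R^n$.*

1. *$R(A)\asymp\omega+q$, with absolute constants.*

2. *Let $m_0\in H^s$ and $0<r\le1$. There are $c_1>0$, depending only on $r$ and $\|m_0\|_s$, and laws $P_\pm$ for a pair $(m,U)\in H^s\times\mathbb R$ such that, with $P_\pm$-probability at least $0.9$,*
$$\|m-m_0\|_s\le r,\qquad c_1R(A)\le\pm\{A(m,m)-U\}\le R(A)/c_1. \tag{5.9}$$
*If $\xi$ is an independent standard normal vector, the two laws of $(U,\mathcal Xm+\xi)$ are within $0.1$ in total variation.*

**Proof.** The definitions give $\omega\le R(A)$ and $q\le\sqrt2R(A)$. We have $\|v\|_*\le\sqrt2\|v\|_s$ on $\mathcal H^\perp$ and $\|v\|_*\le\sqrt2|\Sigma v|$ on $\mathcal H$. Therefore, extending $A_0$ by zero,
$$\|A-A_0\|\le3\omega,\qquad\|\Sigma^{-1}A_0\|\le\sqrt2\,\omega .$$
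A matrix attaining $q$ thus satisfies $\|Q\Sigma\|\le\sqrt2\omega+q$. Using it in (4.1) proves part 1.

For part 2, put $\epsilon_0=r^2/20$, and let $C_1$ be a large constant depending on $r$ and $\|m_0\|_s$.

Suppose first that $q\le C_1\omega$. Choose $g,v$ with $\|g\|_s=\|v\|_*=1$ and $A(g,v)\ge\omega/2$. Changing both signs if necessary, assume $A(m_0,v)\ge0$. Take the point masses at $m_\pm=m_0+rg/2\pm\epsilon_0v$, and let $U$ be the mean of the two values $A(m_\pm,m_\pm)$. These values differ by $4\epsilon_0A(m_0+rg/2,v)\asymp\omega$, while $|\mathcal X(m_+-m_-)|\le2\epsilon_0$. Both assertions follow.

Now suppose that $q>C_1\omega$. As a function of $A_0$, $q$ is the infimal convolution of two norms, so its dual norm is the maximum of their duals. Hence there is a symmetric matrix $T=T_+-T_-$, with positive and negative parts $T_\pm$, such that
$$\operatorname{tr}(A_0T)=q,\qquad\operatorname{tr}(T_++T_-)\le1,\qquad\|\Sigma T\Sigma\|_F\le1 .$$
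Under $P_\pm$ let $m=m_0+v$, where $v\sim N(0,\epsilon_0T_\pm)$. By Markov's inequality, $\|v\|_s>r$ has probability at most $1/20$.

Let $Y'=\Sigma v+\xi'$, with an auxiliary independent standard normal $\xi'$. Put $G=T_++T_-$, $\Gamma=G\Sigma(I+\Sigma G\Sigma)^{-1}$ and
$$\Omega=G-\Gamma\Sigma G=(I-\Gamma\Sigma)G(I-\Gamma\Sigma)^{\rm T}+\Gamma\Gamma^{\rm T}.$$
Then $\Omega\le G$ and $\Sigma\Omega\Sigma\le I$. Under either law, $\Delta=v-\Gamma Y'$ has covariance at most $\Omega$. Consider
$$Z=A(m,m)-A(m_0+\Gamma Y',m_0+\Gamma Y')=2A(m_0,\Delta)+(A_0\Delta)^{\rm T}(2v-\Delta).$$
The first term has mean zero and variance at most $8\omega^2\|m_0\|_s^2$. For centred jointly normal vectors,
$$\operatorname{var}(V_1^{\rm T}V_2)\le2\|\operatorname{cov}V_1\|\,\mathbb E|V_2|^2,$$
so the second term has variance at most $36\omega^2$. Also
$$\mathbb E_+Z-\mathbb E_-Z=\epsilon_0\{q-\operatorname{tr}(\Gamma^{\rm T}A_0\Gamma\,\Sigma T\Sigma)\}.$$
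Since $\Gamma\Gamma^{\rm T}\le\Omega$, the trace is at most $\|\Gamma^{\rm T}A_0\|\,\|\Gamma\|_F\le\sqrt2\omega$ in absolute value. Define
$$U=A(m_0+\Gamma Y',m_0+\Gamma Y')+(\mathbb E_+Z+\mathbb E_-Z)/2 .$$
For $C_1$ large, Chebyshev's inequality and part 1 give (5.9).

Finally, $(Y',\mathcal Xv+\xi)$ is centred normal under both laws. Its two covariance matrices are at least $I$ and differ by at most $2\epsilon_0$ in Frobenius norm. The symmetrized Kullback–Leibler divergence is therefore at most $2\epsilon_0^2$. As $U$ is the same function of $Y'$ under both laws, Pinsker's inequality finishes the proof. □

**Proof of Theorem 2.** The convergence of $\rho_n$ is contained in (5.8). We regard all functions of $h$ as functions of $u=\log h$.

For part 1, note that $m'$ is bounded uniformly over $\Theta$, so the sum of squared successive differences of the $m(X_i)$ is bounded. Hence $\mathbb E(\hat\sigma^2-\sigma^2)^2\le C/n$. The statistic $\boldsymbol Y^{\rm T}Q_h\boldsymbol Y-\sigma^2\operatorname{tr}Q_h$ estimates $D_h(m,m)$ with bias at most $L^2\|D_h-\mathcal X^*Q_h\mathcal X\|$ and variance at most $C(\|Q_h\mathcal X\|^2+\|Q_h\|_F^2)$. Also $|\operatorname{tr}Q_h|\le n^{1/2}\|Q_h\|_F$.

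Put $u_0=\log h_{\rm OPT}$, $\rho=\rho_n(h_{\rm OPT})$ and $\Xi=|\partial\hat M-\partial M|/M$. By the preceding bounds, (5.5) and (5.8),
$$\{\mathbb E\,\Xi^2(u)\}^{1/2}\le C(\rho+n^{-c}|u-u_0|). \tag{5.10}$$
By (5.5), $M$ changes by at most a constant factor over an interval of bounded length.

Let $\hat u=\log\hat h$, and suppose $r<|\hat u-u_0|\le2r$ with $r\le1$. Then $M(\hat u)-M(u_0)\ge cr^2M(u_0)$, whereas $\hat M(\hat u)\le\hat M(u_0)$. Thus
$$\int_{|u-u_0|\le2r}\Xi(u)\,du\ge cr^2 .$$
By (5.10) and the inequalities of Minkowski and Markov, this has probability at most $C(\rho^2/r^2+n^{-2c})$. Summing over the $O(\log n)$ values $r=2^j\lambda\rho\le1$ gives $C\lambda^{-2}+o(1)$.

If $|\hat u-u_0|>1$, compare $\hat u$ with the point half a unit nearer to $u_0$. Between these points $|\partial M|\ge cM$, by (5.5). The integral of $\Xi$ over the whole range must then be at least $c$. That range has length $O(\log n)$, so by (5.8) and (5.10) this event has probability $o(1)$. This proves (4.3).

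For part 2 we use two fuzzy hypotheses (Tsybakov, 2009, Section 2.7). Fix $(m_0,\sigma_0)\in\Theta_0$. Let $h_0$ be its optimal bandwidth, and put $A=D_{h_0}$ and
$$c_n=-h_0^{-4}\partial V(h_0)=A(m_0,m_0)/\sigma_0^2\asymp1 .$$
We construct two priors on $(m,\sigma)$ whose data distributions are within $0.1$ in total variation, and under which, with probability at least $0.9$,
$$(m,\sigma)\in\Theta_0,\qquad\pm\partial M(h_0)\asymp h_0^4\rho_n(h_0). \tag{5.11}$$

If $R(A)\le n^{-1/2}$, take $m=m_0$ and $\sigma^2=\sigma_0^2(1\mp cn^{-1/2})$ with $c$ small.

Otherwise apply Lemma 2 with $2\mathcal X/\sigma_0$ in place of $\mathcal X$, which changes $R(A)$ by at most a constant factor. Set
$$\sigma^2=\max(U/c_n,\ \sigma_0^2/4).$$
The data can be generated from $(U,\mathcal Xm+\sigma_0\xi/2)$ by adding normal noise of variance $\sigma^2-\sigma_0^2/4$. The total variation bound is therefore preserved. On the event (5.9), $|U/c_n-\sigma_0^2|\le Cr+o(1)$. For a small fixed $r$ we then have $(m,\sigma)\in\Theta_0$ and
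$$\partial M(h_0)=h_0^4\{A(m,m)-U\},$$
which gives (5.11).

On the event (5.11), Theorem 1 and (5.5) give $\mp\log(h_{\rm OPT}/h_0)\asymp\rho_n(h_0)$. By (5.8), also $\rho_n(h_{\rm OPT})\le2\rho_n(h_0)$. Every selector satisfies
$$P_+(\tilde h\ge h_0)+P_-(\tilde h<h_0)\ge0.9 .$$
Under one of the priors, with probability at least $0.35$, (5.11) holds and $h_0$ lies between $\tilde h$ and $h_{\rm OPT}$. This proves (4.4). □

**Proof of Theorem 3.** Let $h\asymp h_n$, $A=D_h$ and $\delta=n^{-1/(2s+\alpha)}$. Since $4+a<2s+\alpha$, we have $h\le n^{-c}\delta$. In part 3 put $\beta=0$.

The proof of the upper bound in part 2 uses only that $|w^{(k)}(x)|\le Cx^{\beta-k}$ for $k\le2$ and that $w$ vanishes near 1. It therefore covers part 1, with $z=\alpha=0$ and $\beta=2$.

*Step 1: comparison with the uniform design.* For $x$ in the support of $w$ and $k=0,1$,
$$\sup_t|G_k(t;\nu_x)-G_k(t;\nu^\circ)|\le C\eta(x),\qquad\eta(x)=\epsilon(x)+\frac{h^2}{(|x-z|+h)^2}. \tag{5.12}$$
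The term $\epsilon(x)$ accounts for replacing $\nu_x$ by $\bar\nu_x$. The bound is trivial when $|x-z|\le Ch$. Otherwise $\bar\nu_x$ has density proportional to $1+\lambda t+O(h^2/|x-z|^2)$, with $|\lambda|\le Ch/|x-z|$. For the exactly linear density and $\tau\le0$, direct calculation gives
$$W\,d\nu=K_\tau(t)\,\frac{1-\lambda^2t^2}{1-\lambda^2e^{2\tau}\mu_2}\,dt. \tag{5.13}$$
There is no term of first order in $\lambda$, and (5.12) follows.

Write $\mathcal G_kg(x)=\int G_k(t;\nu^\circ)g(x+ht)\,dt$. For a weight $\tilde w\in C^2$ supported in $(h,1-h)$, let $A^\circ$ be the form obtained from $A$ by using the weight $\tilde w$ and replacing $b_kg$ by $\mathcal G_kg''$. Two integrations by parts give
$$A^\circ(g,v)=\int(\tilde w\,\mathcal G_0g'')''\,\mathcal G_1v+\int(\tilde w\,\mathcal G_1g'')''\,\mathcal G_0v. \tag{5.14}$$

*Step 2: blocks.* Partition $[0,1]$ into the central block $\{x:|x-z|\le\delta\}$ and intervals at dyadically increasing distances from $z$. Each block $E$ has length $y\asymp|x-z|+\delta$ for $x\in E$. Define
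$$\delta_y=(ny^\alpha)^{-1/(2s)},\qquad d_y=(y\delta_y^{4s})^{1/(4s+1)}.$$
Up to constants, $\delta_y\le d_y\le y$, and all three are of order $\delta$ on the central block. That block is never subdivided, so a cell of length $d$ in $E$ has mass $\asymp dy^\alpha$. Each window $I_x$ meets only neighbouring blocks, which have comparable lengths.

Apply (5.6) to cells of length $\asymp\delta_y$, and again with $k=2,3$ to cells of length $\asymp\delta$. This gives
$$\sum_E\delta_y^{-2s}\big(\|v\|_E^2+\delta_y^4\|v''\|_E^2\big)\le C\|v\|_*^2,\qquad\sup|v''|\le C\delta^{s-5/2}\|v\|_*. \tag{5.15}$$

*Step 3: the upper bound for $\omega$.* In part 2 we have $a<4$, so $h\le n^{-1/8-c}\le\delta_y$. For $x\ge\delta$, the ratio $y^2\epsilon(x)/\delta_y^2$ varies between blocks like a power of $y$. It tends to zero at $y\asymp\delta$, and it is at most $Cn^{1/4-2/5}(\log n)^{1/2}$ at $y\asymp1$. Thus $\eta(x)\le C\delta_y^2/y^2$ for $x\ge\delta$.

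Let $\tilde w$ be $w$ multiplied by a smooth cutoff that vanishes on $[0,\delta]$ and equals 1 beyond $2\delta$, so that $|\tilde w^{(k)}|\le Cy^{\beta-k}$ on $E$. Bound the part of $A$ with weight $w-\tilde w$ by (5.3), and the rest by (5.12) and (5.14). The Cauchy–Schwarz inequality and (5.15) yield
$$\omega(g)^2\le C\sum_Ey^{2\beta}\delta_y^{2s}\sum_{k=2}^4y^{2k-8}\|g^{(k)}\|_E^2. \tag{5.16}$$
If $\|g\|_s\le1$, then $g''$ is bounded and the inner sum is $O(y^{-3})$. Hence
$$\omega^2\le Cn^{-1}\sum_Ey^{2\beta-3-\alpha},$$
which is of at most the order of the square of (4.5), including the logarithmic case.

In part 3 take $\tilde w=w$. Here $a\ge\alpha$, so $\epsilon(x)\le Ch^{3/2}(\log n)^{1/2}=o(h)$ and $\int\eta\le Ch$. By (5.12), (5.14) and (5.15),
$$\omega(g)^2\le C\sum_E\delta_y^{2s}\sum_{k=2}^4\|g^{(k)}\|_E^2+Ch^2\delta^{2s-5}\sup|g''|^2. \tag{5.17}$$
Let $\|g\|_s\le1$. If $s>9/2$, then $g^{(4)}$ is bounded, and the first term is at most $Cn^{-1}\sum_Ey^{1-\alpha}$. If $s\le9/2$, it is at most $C\delta^{2s}\le Ch^2\delta^{2s-5}$, because $\frac52(4+a)>2s+\alpha$. In both cases $\omega$ is of at most the order (4.6).

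*Step 4: the upper bound for $q$.* Take $J$ from Lemma 1, with cells of length $d\asymp\max(d_y,h)$, $d\ge h$. In part 2 this means $d\asymp d_y$. Put
$$\zeta^2=\sum_Ey^{2\beta}d_y^{4s-8}=\sum_Ey^{2\beta+1}d_y^{-9}\delta_y^{4s}.$$
For $g,v\in\mathcal H$, write $\bar g=J\mathcal Xg$, $\bar v=J\mathcal Xv$ and
$$A(g,v)=A(g-\bar g,v-\bar v)+\{A(\bar g,v)+A(g,\bar v)-A(\bar g,\bar v)\}.$$
By (5.3) and (5.7), the first form has norm at most $C\max_Ey^\beta d^{2s-4}\le C\zeta$; in part 3 we use $h\le\delta$ here. The expression in braces, regarded as a form in $(\mathcal Xg,\mathcal Xv)$, defines a matrix $Q$ with
$$\|Q\|_F^2\le C\sum_i\omega(J\boldsymbol e_i)^2+C\|J^*AJ\|_F^2 .$$

By (5.7),
$$\sum_i\|(J\boldsymbol e_i)^{(k)}\|_E^2\le Cyd^{-2k-1}\delta_y^{2s}.$$
The block sums in (5.16) and (5.17) therefore contribute at most $C\zeta^2$ to $\sum_i\omega(J\boldsymbol e_i)^2$. The same bound with $k=2,3$ gives
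$$\sum_i\sup|(J\boldsymbol e_i)''|^2\le C\sum_Ey\delta_y^{2s-7}\le C,$$
which controls the last term of (5.17).

To bound $J^*AJ$, split the integral defining $A$ over the cells. By (5.3) and (5.7), each cell contributes a matrix of Frobenius norm at most $Cy^\beta d^{-4}\delta_y^{2s}$. Each entry receives contributions from a bounded number of cells. Hence $\|J^*AJ\|_F\le C\zeta$.

Thus $q\le C\zeta$ in part 2, and $q\le C(\zeta+h\delta^{s-5/2})$ in part 3. The summands of $\zeta^2$ are proportional to a power of $y$, so
$$\zeta\le Cn^{-4(s-2)/(4s+1)}+C\delta^{\beta+2s-4}(\log n)^{1/2}.$$
In part 2 the last term is $o(\delta^{s+\beta-3/2})$. In part 3 it is $o(h\delta^{s-5/2})$, since $(s-3/2)(4+a)>2s+\alpha$. The first term exceeds the order $n^{-1/2}$ only if $s<17/4$. In that case it is at most $Cn^{-8/17}$, while in part 3 we have $h\delta^{s-5/2}\ge cn^{-69/170}$. Part 1 of Lemma 2 now gives all the upper bounds.

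*Step 5: the lower bounds in parts 1 and 2.* Let $d=n^{-2/(4s+1)}$, so that $h=o(d)$. In a fixed interval away from $z$ on which $w\ge c$, place $\asymp1/d$ smooth bumps $v_j=d^s\phi\{(\cdot-x_j)/d\}$ with disjoint supports. Then $\|v_j\|_s^2\le Cd$ and $|\mathcal Xv_j|^2\le Cnd^{2s+1}$. By (5.12), $A(v_j,v_j)\ge cd^{2s-3}$. It follows from (4.1) that
$$cd^{2s-4}\le\sum_jA(v_j,v_j)\le R(A)\Big\{\sum_j\|v_j\|_s^2+\Big(\sum_j|\mathcal Xv_j|^4\Big)^{1/2}\Big\}\le CR(A).$$
Hence $\rho_n(h)\ge cr_n$.

In part 2 take $g=x^2/2$ and $v_y=\phi(\cdot/y)$, where $\delta\le y\le\delta^{1/2}$ and $\phi$ is smooth and vanishes beyond 1. By (5.12), uniformly in $y$,
$$A(g,v_y)=y^{\beta-1}\Big\{\mu_2^2w_1(0)\int_0^1t^\beta\phi''(t)\,dt+o(1)\Big\}. \tag{5.18}$$
Moreover $\|v_y\|_s\le Cy^{1/2-s}$ and $|\mathcal Xv_y|^2\le Cny^{1+\alpha}$. Taking $y=\delta$, with $\phi''$ a nonnegative bump in $(0,1)$, gives $\omega\ge c\delta^{s+\beta-3/2}$.

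If $\alpha=2\beta-3$, take instead $\phi\ge0$ supported in $(1/2,1)$. The integral in (5.18) is then $\beta(\beta-1)\int t^{\beta-2}\phi>0$. Let $v=\sum_yy^{1-\beta}v_y$, summed over dyadic $y\in[\delta,\delta^{1/2}]$. Then
$$A(g,v)\ge c\log n,\qquad\|v\|_s^2\le Cn,\qquad|\mathcal Xv|^2\le Cn\log n .$$
Hence $\omega\ge c(\log n/n)^{1/2}$.

*Step 6: the lower bound in part 3.* First take $g''=(x-z)^2$ and $v_y=\phi\{(\cdot-z)/y\}$, with $\phi\ge0$ supported in $(1/2,1)$ and $\delta\le y\le\delta^{1/2}$. By (5.14) and (5.12),
$$A(g,v_y)=y\Big\{2\mu_2^2w(z)\int\phi+o(1)\Big\}.$$
This has the form (5.18) with $\beta=2$. The argument of Step 5 gives $\omega\ge c\delta^{s+1/2}$, with an extra factor $(\log n)^{1/2}$ when $\alpha=1$.

Next take $g=x^2/2$ and $v=\phi\{(\cdot-z)/\delta\}$, where $\phi$ is smooth and compactly supported with $\phi''(0)=1$. Then $\|v\|_*\le C\delta^{1/2-s}$, and (5.14) gives $A^\circ(g,v)=O(\delta)$.

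In $(A-A^\circ)(g,v)$ we may replace $\nu_x$ by $\bar\nu_x$ at a cost of $o(h\delta^{-2})$, because $\epsilon=o(h)$. Substitute $x=z+hr$. Then $\bar\nu_x$ tends to the distribution $\nu^r$ with density proportional to $|r+t|^\alpha$, and $\delta^2v''(x+ht)\to1$. By scaling,
$$\int t^2W(t;\nu^r,\tau)\,d\nu^r=e^{2\tau}\psi(re^{-\tau}),\qquad\tau\le0 .$$
Thus $\int G_0(t;\nu^r)dt=\psi/2$ and $\int G_1(t;\nu^r)dt=\psi-r\psi'/2$. Step 1 supplies the dominating function $C(1+|r|)^{-2}$, and so
$$\frac{\delta^2}{h}(A-A^\circ)(g,v)\to w(z)\int\Big\{\psi^2-\frac r4(\psi^2)'-\mu_2^2\Big\}dr=\frac54w(z)\gamma(\alpha).$$
If $\gamma(\alpha)\ne0$, this gives $\omega\ge ch\delta^{s-5/2}-C\delta^{s+1/2}$. Together with $\omega\ge c\delta^{s+1/2}$, it proves (4.6). □

**Proof of Proposition 1.** For complex $\alpha$ near a fixed $\alpha_0\ge0$, the functions $S_j/(1+|r|)^\alpha$ are analytic in $\alpha$ and bounded uniformly in $r$. The corresponding denominator of $\psi$ is bounded away from zero at $\alpha_0$, and hence nearby. For large $|r|$ we have $|1+t/r|^\alpha=1+\alpha t/r+O(r^{-2})$, so (5.13) gives $\psi-\mu_2=O(r^{-2})$ uniformly. Therefore $\gamma$ is analytic near $[0,\infty)$, and its Taylor coefficients can be computed under the integral sign. It suffices to show that $\gamma(\alpha)=-c\alpha^2+O(\alpha^3)$ with $c>0$.

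Write $\langle\varphi\rangle(r)=\int\varphi(t)\log|r+t|\,dt$ and $P=(t^2-\mu_2)K$. Expansion of $\psi$ shows that the coefficients of $1$, $\alpha$ and $\alpha^2$ in $\psi^2-\mu_2^2$ are $0$, $2\mu_2\langle P\rangle$ and
$$\mu_2\int P(t)\log^2|r+t|\,dt+\langle P\rangle^2-2\mu_2\langle P\rangle\langle K\rangle-2\langle tK\rangle\langle tP\rangle. \tag{5.19}$$

Let $K=k_0(1-t^2)_+^\kappa$, so that $\mu_2=1/(2\kappa+3)$. Then $P=\Phi''$, $tK=-\Psi'$ and $tP=(t\Phi'-\Phi)'$, where
$$\Phi=\frac{k_0\mu_2(1-t^2)_+^{\kappa+2}}{2\kappa+4},\qquad\Psi=\frac{k_0(1-t^2)_+^{\kappa+1}}{2\kappa+2}.$$
Both $\langle P\rangle$ and the first term of (5.19) are derivatives of functions vanishing at infinity, so they integrate to zero.

Up to sign and reflection, $\langle\varphi'\rangle$ is $\pi$ times the Hilbert transform of $\varphi$. Hence $\int\langle\varphi_1'\rangle\langle\varphi_2'\rangle=\pi^2\int\varphi_1\varphi_2$. Integration by parts also gives $\int\langle\Phi''\rangle\langle K\rangle=-\pi^2\int\Phi K$. The integral of (5.19) is therefore
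$$\pi^2\Big\{\int(\Phi')^2+2\mu_2\int\Phi K-2\int\Psi(\Phi-t\Phi')\Big\}.$$
After division by the positive number $\pi^2k_0^2\mu_2^2\int_{-1}^1(1-t^2)^{2\kappa+2}dt$, this equals
$$\frac1{4\kappa+7}+\frac1{\kappa+2}-\frac{(2\kappa+3)(3\kappa+5)}{(\kappa+1)(\kappa+2)(4\kappa+7)}=-\frac{\kappa+3}{(\kappa+1)(4\kappa+7)}<0 .\qquad\square$$

## References

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A 50, 381–393.

Chiu, S.T., 1991. Some stabilized bandwidth selectors for nonparametric regression. Ann. Statist. 19, 1528–1546.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Donoho, D.L., Nussbaum, M., 1990. Minimax quadratic estimation of a quadratic functional. J. Complexity 6, 290–323.

Dupont, T., Scott, R., 1980. Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34, 441–463.

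Fan, J., 1991. On the estimation of quadratic functionals. Ann. Statist. 19, 1273–1294.

Fan, J., 1992. Design-adaptive nonparametric regression. J. Amer. Statist. Assoc. 87, 998–1004.

Fan, J., Gijbels, I., 1995. Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. J. Roy. Statist. Soc. Ser. B 57, 371–394.

Fan, J., Huang, L.-S., 1999. Rates of convergence for the pre-asymptotic substitution bandwidth selector. Statist. Probab. Lett. 43, 309–316.

Fan, J., Marron, J.S., 1992. Best possible constant for bandwidth selection. Ann. Statist. 20, 2057–2070.

Gaïffas, S., 2005. Convergence rates for pointwise curve estimation with a degenerate design. Math. Methods Statist. 14, 1–27.

Hall, P., Marron, J.S., 1991. Lower bounds for bandwidth selection in density estimation. Probab. Theory Related Fields 90, 149–173.

Hall, P., Sheather, S.J., Jones, M.C., Marron, J.S., 1991. On optimal data-based bandwidth selection in kernel density estimation. Biometrika 78, 263–269.

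Härdle, W., Hall, P., Marron, J.S., 1992. Regression smoothing parameters that are not far from their optimum. J. Amer. Statist. Assoc. 87, 227–233.

Heiler, S., Feng, Y., 1998. A simple root n bandwidth selector for nonparametric regression. J. Nonparametr. Statist. 9, 1–21.

Huang, L.-S., Fan, J., 1999. Nonparametric estimation of quadratic regression functionals. Bernoulli 5, 927–949.

Juditsky, A., Nemirovski, A., 2016. Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508.

Rice, J., 1984. Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215–1230.

Ruppert, D., Sheather, S.J., Wand, M.P., 1995. An effective bandwidth selector for local least squares regression. J. Amer. Statist. Assoc. 90, 1257–1270.

Schmidt-Hieber, J., Zamolodtchikov, P., 2022. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

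Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.
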